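\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bPhi}{\overline{\Phi}}

\begin{document}
\title{Finite-Length Bounds on Hypothesis Testing with a Gap Quadratic in the Log-Likelihood Range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the smallest Type II error of a binary test on $n$ independent observations when the permitted Type I error $\epsilon$ may vanish with $n$. Espinosa, Silva and Piantanida located its logarithm within an interval of length of order $b\sqrt{n\log(1/\epsilon)}$, where $b$ is the range of the log-likelihood ratio of one observation. We show that, once both errors are measured on a Gaussian scale, Hoeffding's exponent formula holds for every $n$ and every $\epsilon<1/2$ with an error between $-b^2$ and $b^2/8$ nats. The quadratic order is optimal. The proof uses a maximum principle over product measures and no limit theorem. We also determine the optimal Type II error up to a factor $1+o(1)$ for every sub-exponential Type I restriction, in the lattice and non-lattice cases. Numerical examples illustrate the bounds.
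\end{abstract}

\begin{IEEEkeywords}
Hypothesis testing, finite-length analysis, error exponent, moderate deviations, maximum principle.
\end{IEEEkeywords}

\section{Introduction}
In Binary Hypothesis Testing (BHT), a detector observes $X_1^n$ and chooses between
\[
H_0:\ X_1^n\sim P^n\qquad\text{and}\qquad H_1:\ X_1^n\sim Q^n .
\]
Throughout, $P\neq Q$ are strictly positive distributions on a finite alphabet $\mathbb X$.\footnote{If only $P\ll Q$, condition $Q$ on the support of $P$. This divides the optimal Type II error by $Q(\operatorname{supp}P)^n$.} The Type I error is the probability of rejecting $H_0$ under $P^n$, and the Type II error is the probability of accepting it under $Q^n$. Let $\beta_n(\epsilon)$ be the least Type II error of a deterministic test with Type I error at most $\epsilon$, and let $\beta_n^*(\epsilon)$ be the same minimum over randomized tests. With $p_{\max}=\max_xP(x)<1$,
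\begin{equation}\label{eq:det}
\beta_n^*(\epsilon)\le\beta_n(\epsilon)\le\beta_n^*(\epsilon-p_{\max}^n),
\end{equation}
where the second inequality requires $\epsilon>p_{\max}^n$. To see it, list the sequences by increasing $P^n/Q^n$ and reject the longest initial segment of $P^n$-probability at most $\epsilon$. This is a Neyman--Pearson test whose Type I error exceeds $\epsilon-p_{\max}^n$.

Put $\ell=\log(P/Q)$, and let $D=D(P\|Q)$, $V$ and $T$ be the mean, variance and third central moment of $\ell$ under $P$. The exponential decay of $\beta_n$ is described by
\begin{equation}\label{eq:E}
\psi(s)=\log\sum_{x\in\mathbb X}P(x)^{1-s}Q(x)^s,\qquad
E(r)=\sup_{0<s\le1}\frac{-\psi(s)-(1-s)r}{s}.
\end{equation}

\begin{lemma}[Hoeffding \cite{hoeffding65}]\label{lem:hoeffding}
If $0<r<D(Q\|P)$, then $-\frac1n\log\beta_n(e^{-nr})\to E(r)$.
\end{lemma}

When the restriction is \emph{sub-exponential}, meaning that $\log(1/\epsilon_n)=o(n)$, the exponent is $E(0)=D$, as in Stein's lemma \cite{nakagawa}.

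\subsection{Finite-Length Context and Contribution}
An exponent does not bound the error at a given sample size. For vanishing restrictions, the following explicit bounds are known.

\begin{lemma}[Espinosa, Silva and Piantanida {\cite[Th.~1]{esp}}]\label{lem:esp}
Let $\epsilon_n\to0$ sub-exponentially, and set $C_X=\max_x|\ell(x)|$ and $\delta_n=C_X\sqrt{2\log(1/\epsilon_n)/n}$. For all large $n$,
\[
nD-n\delta_n\le-\log\beta_n(\epsilon_n)\le nD+n\delta_n-\log(1-\epsilon_n-\delta_n).
\]
\end{lemma}

The gap between these bounds grows faster than $\sqrt n$. We obtain a gap that depends only on
\[
b=\max_x\ell(x)-\min_x\ell(x)\in[C_X,\,2C_X]
\]
and is \emph{quadratic} in $b$. It holds for all $n$ and all $\epsilon<1/2$ (Theorem~\ref{th:main}). We then identify the remaining bounded term for every sub-exponential restriction (Theorem~\ref{th:exact}), and deduce that the dependence on $b$ has the best possible order.

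\subsection{Related Work}
For fixed $\epsilon$, Strassen \cite{strassen} expanded $\log\beta_n^*(\epsilon)$. The constant term is studied in \cite{moulin,hayashi}, and explicit Berry--Esseen bounds appear in \cite{ppv}. The achievability part of those bounds needs $\epsilon$ to exceed a constant multiple of $n^{-1/2}$. For general sub-exponential restrictions, the most precise result we know is due to Yavas, Kostina and Effros \cite[Th.~5]{yavas}, who refined \cite{sason}. With $z$ the upper Gaussian $\epsilon_n$-quantile, their expansion has an unspecified remainder $O(z^4/n)+O(1)$.

For exponential restrictions, exact asymptotics are given in \cite{csiszar,vazquez}. The closest finite-length results are those of Nakibo\u{g}lu \cite[Lemma~3.4]{nakiboglu} and of Lungu and Kontoyiannis \cite{lungu}, which determine the error up to explicit factors. In \cite{nakiboglu} the ratio of the two bounds is at least $(2\sqrt e)^{1/\alpha}/(1-\alpha)$, where $\alpha\in(0,1)$ is the tilting order. It therefore stays away from one for close hypotheses, and it diverges as the sub-exponential regime is approached. The constants of \cite{lungu} diverge there too. Recent finite-sample bounds through R\'enyi divergences can be found in \cite{bruno}.

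The Gaussian scale used below is that of the signed likelihood root \cite{bn}. Alfers and Dinges \cite{alfers} and Zubkov and Serov \cite{zubkov} used it to locate binomial quantiles within one lattice step, and Harremo\"es \cite{harremoes} treated other classical families. We borrow from this work the idea of following a tail probability along an exponential family. In BHT one lattice step is worth $b$ nats, so a gap of order $b^2$ needs finer information. Studying an extremal product measure by perturbing its factors is in the spirit of \cite{hoeffding56}. Theorem~\ref{th:exact} uses the classical combination of tilting and Edgeworth expansion, as do \cite{moulin,hayashi,csiszar}.

\subsection{Notations and Organization}
Logarithms are natural. The standard normal density, distribution function and tail are $\varphi$, $\Phi$ and $\bPhi=1-\Phi$. We write $\E[Y;\mathcal A]=\E[Y\mathbf 1_{\mathcal A}]$, $L_n=\sum_{i=1}^n\ell(X_i)$ and $P_s=P^{1-s}Q^se^{-\psi(s)}$. Section~\ref{sec:main} states the results and Section~\ref{sec:num} evaluates them. The proofs are in Sections~\ref{sec:proof1} and~\ref{sec:proof2}.

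\section{Main Results}\label{sec:main}
We measure a probability $u\in(0,1)$ by
\[
G(u)=\tfrac12\big(\max\{\bPhi^{-1}(u),0\}\big)^2
\]
in place of $\log(1/u)$. One has $G(u)\le\log(1/u)$ and
\begin{equation}\label{eq:Gasym}
G(u)=\log(1/u)-\tfrac12\log\big(4\pi\log(1/u)\big)+o(1)\qquad(u\to0).
\end{equation}
On this scale, the prediction of Lemma~\ref{lem:hoeffding} and its error are
\[
H_n(\epsilon)=nE\big(G(\epsilon)/n\big)\ge0,\qquad
\Delta_n(\epsilon)=G\big(\beta_n^*(\epsilon)\big)-H_n(\epsilon).
\]

\begin{theorem}\label{th:main}
For every $n\ge1$ and every $\epsilon\in(0,1/2)$,
\begin{equation}\label{eq:main}
-b^2\le\Delta_n(\epsilon)\le\frac{b^2}{8},
\end{equation}
and also $|\Delta_n(\epsilon)|\le3b$. Hence, by \eqref{eq:det}, deterministic tests satisfy
\[
\bPhi\Big(\sqrt{2H_n(\epsilon)+b^2/4}\Big)\le\beta_n(\epsilon)\le
\bPhi\Big(\sqrt{2H_n(\epsilon')-2b^2}\Big),\qquad\epsilon'=\epsilon-p_{\max}^n,
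\]
where the upper bound applies when $\epsilon'>0$ and $H_n(\epsilon')>b^2$.
\end{theorem}

For the second result, let $h$ be the largest positive number such that all differences $\ell(x)-\ell(x')$ lie in $h\mathbb Z$, and put $h=0$ if there is none. Set $\Omega_0\equiv1$. For $h>0$ set
\[
\Omega_h(x)=\frac{h\,e^{hq}\,(1-q+qe^{-h})}{2\sinh(h/2)},\qquad
q=\text{fractional part of }\ \frac xh+\frac12 .
\]
This function is positive, continuous and $h$-periodic.

\begin{theorem}\label{th:exact}
Fix $P$ and $Q$, and let $\epsilon_n\in(0,1/2)$ satisfy $\log(1/\epsilon_n)=o(n)$. Then both $\beta_n(\epsilon_n)$ and $\beta_n^*(\epsilon_n)$ equal
\begin{equation}\label{eq:exact}
(1+o(1))\,\frac{\Omega_h(x_n)}{\sqrt{2\pi nV}}\,\exp\Big(-H_n(\epsilon_n)+\frac{T}{6V}\Big),
\end{equation}
where $x_n=H_n(\epsilon_n)-G(\epsilon_n)-T/(6V)-n\min_x\ell(x)$.
\end{theorem}

\begin{corollary}\label{cor:opt}
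Let $|\mathbb X|=2$ and let $(\epsilon_n)_n$ be as in Theorem~\ref{th:exact}. There are restrictions $\epsilon_n^{(1)}$ and $\epsilon_n^{(2)}$, both equal to $(1+o(1))\epsilon_n$, such that
\[
\Delta_n(\epsilon_n^{(1)})-\Delta_n(\epsilon_n^{(2)})\to\log\cosh(b/2).
\]
\end{corollary}

\subsection{Interpretation and Discussion}
\noindent{\bf 1:} Theorem~\ref{th:main} covers fixed, sub-exponential and exponential restrictions with one formula. The interval in \eqref{eq:main} has length $9b^2/8\le 9C_X^2/2$. No minimum sample size or lower bound on $V$ is needed.

\noindent{\bf 2:} Every $b>0$ occurs for some binary pair. By Corollary~\ref{cor:opt}, an interval that depends only on $b$ and contains $\Delta_n$ must have length at least $\log\cosh(b/2)$, which is of order $\min\{b^2,b\}$. Thus Theorem~\ref{th:main} is optimal up to an absolute factor for all $b$, and this factor tends to $9$ as $b\to0$. We do not claim that the numerical constants are the best possible.

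\noindent{\bf 3:} With $z=\bPhi^{-1}(\epsilon_n)$, Taylor expansion of \eqref{eq:E} gives
\[
H_n(\epsilon_n)=nD-\sqrt{nV}\,z+\Big(\frac12+\frac T{6V}\Big)z^2+O\big(z^3/\sqrt n\big).
\]
For fixed $\epsilon$ and $h=0$, Theorem~\ref{th:exact} therefore reduces to the known expansion \cite{strassen,moulin,hayashi}. In the present i.i.d.\ setting, it replaces the remainder $O(z^4/n)+O(1)$ of \cite{yavas} by $o(1)$ over the whole sub-exponential range.

\noindent{\bf 4:} The proof of \eqref{eq:main} uses only independence. For observations with different pairs of laws, replace $n\psi$ by the sum of the individual functions $\psi$, and $b$ by the largest range.

\noindent{\bf 5:} Like $C_X$, the range $b$ is a worst-case parameter. If a very rare letter makes $b$ large, moment-based bounds such as \cite{nakiboglu,lungu} may be tighter in their own regime.

\section{Practical Implications of Theorem~\ref{th:main}}\label{sec:num}
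Computing $H=H_n(\epsilon)$ takes one scalar maximization. If $H>b^2$, then $\beta_n^*(\epsilon)$ lies between
\[
\mathrm{LB}=\bPhi\big(\sqrt{2H+b^2/4}\big)\qquad\text{and}\qquad
\mathrm{UB}=\bPhi\big(\sqrt{2H-2b^2}\big).
\]
Since $\bPhi(z)\ge z\varphi(z)/(1+z^2)$, the derivative of $a\mapsto-\log\bPhi(\sqrt{2a})$ is at most $1+1/(2a)$. Therefore
\begin{equation}\label{eq:ratio}
\log\frac{\mathrm{UB}}{\mathrm{LB}}\le\frac{9b^2}{8}\Big(1+\frac1{2(H-b^2)}\Big).
\end{equation}
Table~\ref{tab} compares \eqref{eq:ratio} with the gap of Lemma~\ref{lem:esp}, which is at least $2n\delta_n$. It takes $P=(p,1-p)$, $Q=(1-p,p)$ and $\epsilon=1/n$. The last column uses only $H\ge-n\log(4p(1-p))-\log n$, obtained from $s=1/2$ in \eqref{eq:E}. In the last row the optimal error is determined within one percent.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$p$ & $n$ & $b$ & Lemma~\ref{lem:esp} & Theorem~\ref{th:main}\\
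\hline
$0.60$ & $10^3$ & $0.811$ & $>95$ & $<0.76$\\
$0.55$ & $10^4$ & $0.401$ & $>172$ & $<0.19$\\
$0.51$ & $10^5$ & $0.080$ & $>121$ & $<0.0074$\\
\hline
\end{tabular}
\vspace{2mm}
\caption{Logarithm of the ratio of the upper to the lower bound on the Type II error.}
\label{tab}
\end{table}

For a shorter sample, take $p=0.6$ and $n=100$. The majority rule with fair tie-breaking is a Neyman--Pearson test, and both of its errors are about $0.0219$. At this level $H\approx2.05$, and $[\mathrm{LB},\mathrm{UB}]\approx[0.019,\,0.048]$. The upper bound on $\beta_n$ from Lemma~\ref{lem:esp} exceeds one.

The quadratic dependence matters most for close hypotheses. If $P$ and $Q$ vary with $n$ so that $b=O(n^{-1/2})$, and $H$ stays away from zero, then \eqref{eq:ratio} gives $\beta_n^*$ with relative error $O(1/n)$. This holds even on a binary alphabet, where the distribution function of $L_n$ has jumps of order at least $n^{-1/2}$.

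\section{Proof of Theorem~\ref{th:main}}\label{sec:proof1}
Both bounds come from an estimate for the curvature of a function that is constant in the Gaussian case.

\subsection{Curvature Analysis}
\begin{lemma}\label{lem:curv}
Let $W=\tau Z+Y_1+\dots+Y_n$ have independent terms, where $\tau>0$, $Z$ is standard normal, and each $Y_i$ takes values in a finite set $\mathcal Y_i$ of diameter at most $b$. Define $z(\theta)$ and $K(\theta)$ by
\[
\bPhi(z(\theta))=\frac{\E[e^{\theta W};W>0]}{\E e^{\theta W}},\qquad
K(\theta)=\log\E e^{\theta W}-\frac{z(\theta)^2}{2}.
\]
Then, for all real $\theta$,
\begin{equation}\label{eq:curv}
-\frac{b^2}{4}\le K''(\theta)\le2b^2-2K'(\theta)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Tilting by $e^{\theta W}$ preserves independence and the sets $\mathcal Y_i$. It shifts $\tau Z$ by a constant, which can be absorbed into $Y_1$. So it suffices to treat $\theta=0$.

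\emph{Step 1: the derivatives of $K$.} Put
\begin{gather*}
m=\E W,\qquad v=\Var W,\qquad p=\Prob(W>0)=\bPhi(z),\qquad U=\varphi(z),\\
A=\E[W-m;W>0],\qquad B=\E[(W-m)^2-v;W>0],\\
\rho=A/U,\qquad\gamma=B/U-z\rho^2 .
\end{gather*}
The first two derivatives of $\bPhi(z(\theta))$ at $0$ are $A$ and $B$. Hence $z'(0)=-\rho$ and $z''(0)=-\gamma$, and
\[
F:=K'(0)=m+z\rho,\qquad N:=K''(0)=v-\rho^2+z\gamma .
\]
With $M=N+2F^2$, we must show that $N\ge-b^2/4$ and $M\le2b^2$.

\emph{Step 2: perturbing one summand.} Suppose some $Y_i$ is not constant. Subtract its smallest atom to obtain a variable $Y\in[0,w]$ with atoms at $0$ and $w$, where $0<w\le b$. Write $W=Y-S$. Then $S$ is independent of $Y$ and has a positive density, so $\mu=\Prob(0<S<w)>0$. Let $S_0$ be independent of $Y$, with the law of $S$ given $0<S<w$. Define
\begin{gather*}
y=\E Y,\qquad I=\mathbf 1\{Y>S_0\},\qquad R=Y+w-S_0-wI,\\
\eta=\E R-y,\qquad\nu=\Var R-\Var Y .
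\end{gather*}
Both $R$ and $Y$ take values in $[0,w]$. Therefore
\begin{equation}\label{eq:nu}
\nu\ge-\frac{b^2}4,\qquad\nu+2\eta^2\le\E(R-y)^2+\eta^2\le2b^2 .
\end{equation}

Now move mass $\lambda$ in the law of $Y$ from $0$ to $w$. This is possible for small $\lambda$ of either sign. We regard the quantities above as functions of $\lambda$. The values $Y=0$ and $Y=w$ both give $R=w-S_0$, so the law of $R$ does not change. Consequently
\begin{equation}\label{eq:const}
\eta+m\quad\text{and}\quad\nu+v\quad\text{do not depend on }\lambda .
\end{equation}

Let a dot denote $d/d\lambda$, and put $c_j=\E[W^j;W>0]$. We have $\dot p=\mu$, $\dot m=w$ and $\dot v=w^2-2wy$. Splitting according to whether $S<0$ or $0<S<w$ gives
\begin{align*}
p&=\Prob(S<0)+\mu\,\E I, &
c_1&=\E[y-S;S<0]+\mu\,\E[(Y-S_0)I],\\
\dot c_1&=w\,\Prob(S<0)+\mu\,\E(w-S_0), &
\dot c_2&=\E[w^2-2wS;S<0]+\mu\,\E(w-S_0)^2 .
\end{align*}
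The contributions of $\{S<0\}$ cancel in the following two combinations:
\begin{align*}
\dot c_1-wp&=\mu\,\E[w-S_0-wI]=\mu\eta,\\
\dot c_2-2wc_1-p\dot v&=\mu\,\E\big[(w-S_0)^2-2w(Y-y-S_0)I-w^2I\big]=\mu(\nu+\eta^2).
\end{align*}
For the last equality, note that $\nu+\eta^2=\E(R-y)^2-\Var Y$, expand the square of $R-y=(Y-y)+(w-S_0)-wI$, and use $\E[(Y-y)(w-S_0)]=0$. Since $A=c_1-mp$ and $B=c_2-2mc_1+(m^2-v)p$, it follows that
\begin{equation}\label{eq:AB}
\dot A=\mu(\eta-m),\qquad\dot B=\mu\big((\eta-m)^2+\nu-v\big).
\end{equation}

\emph{Step 3: two differential identities.} Because $\dot p>0$, we may parametrize the perturbation by $z$. Write
\[
\partial=\frac{d}{dz}=-\frac U\mu\,\frac d{d\lambda},\qquad\text{so that}\quad\partial U=-zU .
\]
Every affine function $g$ of $\lambda$ satisfies $\partial^2g=-z\,\partial g$. Applying this to $m$ and to $v+m^2$ gives
\begin{equation}\label{eq:mv}
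\partial^2m=-z\,\partial m,\qquad\partial^2v=-z\,\partial v-2(\partial m)^2 .
\end{equation}
Set $f=F-\eta$, so that $\eta-m=z\rho-f$. By \eqref{eq:AB},
\begin{align*}
\partial\rho&=z\rho-(\eta-m)=f,\\
\partial\gamma&=z(\gamma+z\rho^2)-(z\rho-f)^2-\nu+v-\rho^2-2z\rho f=N-\nu-f^2 .
\end{align*}
Together with \eqref{eq:const}, these yield
\begin{equation}\label{eq:first}
\partial F=\partial m+\rho+zf,\qquad
\partial f=\partial F+\partial m,\qquad
\partial N=\partial v-2\rho f+\gamma+z(N-\nu-f^2).
\end{equation}
Differentiate once more, using \eqref{eq:mv} and $\partial\nu=-\partial v$:
\begin{align*}
\partial^2F&=-z\,\partial m+2f+z(\partial F+\partial m)=z\,\partial F+2f,\\
\partial^2N&=-z\,\partial v-2(\partial m)^2-2f^2-2\rho\,\partial f+2(N-\nu-f^2)
+z(\partial N+\partial v-2f\,\partial f)\\
&=z\,\partial N+2(N-\nu)-4f^2-2(\partial m)^2-2(\rho+zf)\,\partial f .
\end{align*}
By \eqref{eq:first}, $(\rho+zf)\,\partial f=(\partial F)^2-(\partial m)^2$. Hence
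\begin{equation}\label{eq:N}
\partial^2N-z\,\partial N=2(N-\nu)-4f^2-2(\partial F)^2 .
\end{equation}
Moreover, $(\partial^2-z\partial)(2F^2)=4(\partial F)^2+8Ff$ and $8Ff-4f^2=4F^2-4\eta^2$. Adding this to \eqref{eq:N} gives
\begin{equation}\label{eq:M}
\partial^2M-z\,\partial M=2(M-\nu-2\eta^2)+2(\partial F)^2 .
\end{equation}

\emph{Step 4: the maximum principle.} Keep $\tau$ and the sets $\mathcal Y_i$ fixed, and let the laws of the $Y_i$ range over the compact product of probability simplices. We always have $0<p<1$, so $N$ and $M$ are continuous and attain their extrema. If all $Y_i$ are constant, then $W$ is Gaussian, $z(\theta)=-(m+\theta\tau^2)/\tau$, and $K$ is constant. In that case $N=M=0$.

At any other minimizer of $N$, the perturbation of Step 2 is available, and along it $\partial N=0$ and $\partial^2N\ge0$. Then \eqref{eq:N} and \eqref{eq:nu} give $N\ge\nu\ge-b^2/4$. Similarly, at any other maximizer of $M$ we have $\partial M=0$ and $\partial^2M\le0$. Then \eqref{eq:M} and \eqref{eq:nu} give $M\le\nu+2\eta^2\le2b^2$.
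\end{proof}

We now apply the lemma to an optimal test. Let $\epsilon\in(0,1/2]$. By the Neyman--Pearson lemma, $\beta_n^*(\epsilon)$ is attained by a test with Type I error exactly $\epsilon$ that rejects when $L_n<x$, rejects with probability $q\in[0,1]$ when $L_n=x$, and accepts otherwise. Write its rejection probability under $P_s^n$ as $\bPhi(z_s)$. The measures $P_s^n$ are equivalent, so $z_s$ is finite and continuous in $s$. Its end values are
\[
z_0=\bPhi^{-1}(\epsilon),\qquad z_1=\Phi^{-1}\big(\beta_n^*(\epsilon)\big).
\]

Choose numbers $a_\tau$ with $\Phi(a_\tau)\to q$ and $\tau a_\tau\to0$ as $\tau\to0$. Apply Lemma~\ref{lem:curv} under $P^n$ to $W=x-L_n+\tau(Z+a_\tau)$, and call the resulting function $K_\tau$. After tilting by $e^{sW}$, the observations have law $P_s^n$ and $Z$ has mean $s\tau$. The tilted probability of $\{W>0\}$ thus tends to $\bPhi(z_s)$, and
\[
K_\tau(s)\to K_0(s):=sx+n\psi(s)-z_s^2/2 .
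\]
By \eqref{eq:curv}, $K_\tau(s)+b^2s^2/8$ is convex and $K_\tau(s)-b^2s^2$ is concave. Comparing the two sides of \eqref{eq:curv} also gives $(K_\tau')^2\le9b^2/8$, so $K_\tau$ is $\frac32b$-Lipschitz. All three properties pass to $K_0$. We use them to bound $K_0(s)-(1-s)K_0(0)-sK_0(1)$. Since $\psi(0)=\psi(1)=0$, we obtain for $0\le s\le1$
\begin{equation}\label{eq:chord}
-s(1-s)c_-\le n\psi(s)+(1-s)G(\epsilon)+\frac{sz_1^2}{2}-\frac{z_s^2}{2}\le s(1-s)c_+ ,
\end{equation}
where $(c_-,c_+)$ may be taken to be either $(b^2,b^2/8)$ or $(3b,3b)$. The threshold $x$ has cancelled, so it never has to be estimated.

\subsection{Lower Bound Analysis}
We show that $G(\beta_n^*(\epsilon))\ge H_n(\epsilon)-c_-$. We may assume that $H_n(\epsilon)>c_-$. In the left inequality of \eqref{eq:chord}, drop the term $-z_s^2/2$, divide by $s$ and optimize over $s$. This gives
\begin{equation}\label{eq:ach}
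z_1^2/2\ge H_n(\epsilon)-c_->0 .
\end{equation}
It remains to check that $z_1<0$. The function $H_n$ is nondecreasing, so \eqref{eq:ach} applies at every level in $[\epsilon,1/2]$. Hence $\beta_n^*$ never equals $1/2$ on this interval. It is convex on $(0,1)$, and therefore continuous, and a coin toss shows that $\beta_n^*(1/2)\le1/2$. Thus $\beta_n^*(\epsilon)<1/2$, and $G(\beta_n^*(\epsilon))=z_1^2/2$, as required.

\subsection{Upper Bound Analysis}
We show that $G(\beta_n^*(\epsilon))\le H_n(\epsilon)+c_+$ for $\epsilon<1/2$. If $\beta_n^*(\epsilon)\ge1/2$, the left side is zero. Otherwise $z_0>0>z_1$, so $z_s=0$ for some $s\in(0,1)$. At this $s$, the right inequality of \eqref{eq:chord} gives
\[
G(\beta_n^*(\epsilon))=\frac{z_1^2}2\le\frac{-n\psi(s)-(1-s)G(\epsilon)}{s}+c_+\le H_n(\epsilon)+c_+ .
\]
Theorem~\ref{th:main} is proved.\hfill$\square$

\section{Proofs of Theorem~\ref{th:exact} and Corollary~\ref{cor:opt}}\label{sec:proof2}
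In this section, implied constants may depend on $P$ and $Q$.

\subsection{Change of Measure}
Put $z=\bPhi^{-1}(\epsilon_n)$ and $H=H_n(\epsilon_n)$. Then $0<z=o(\sqrt n)$. For large $n$, differentiation shows that the supremum defining $H$ is attained at the unique $s=s_n\in(0,1)$ with
\begin{equation}\label{eq:s}
\frac{z^2}2=n\big(s\psi'(s)-\psi(s)\big)=n\int_0^sa\,\psi''(a)\,da .
\end{equation}
In particular $s\to0$. Set
\[
t=-n\psi'(s),\qquad\sigma^2=n\psi''(s)\sim nV,\qquad
\kappa=-\frac{\psi'''(s)}{\psi''(s)}\to\frac TV,\qquad u=s\sigma .
\]
Under $P_s^n$, the first three cumulants of $L_n$ are $t$, $\sigma^2$ and $\kappa\sigma^2$. Also $H=t+z^2/2$, and
\begin{equation}\label{eq:com}
\frac{dP^n}{dP_s^n}=e^{-z^2/2+s(L_n-t)},\qquad
\frac{dQ^n}{dP_s^n}=e^{-H-(1-s)(L_n-t)} .
\end{equation}
Expanding $\psi''$ around $s$ in \eqref{eq:s}, and separately differentiating \eqref{eq:s}, we find
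\begin{equation}\label{eq:zu}
z=u\big(1+\kappa s/6+O(s^2)\big),\qquad\frac{dt}{dz}=-\frac zs\sim-\sqrt{nV}.
\end{equation}

Let $\xi$ be an independent uniform variable on $[-h/2,h/2]$, with $\xi=0$ if $h=0$. Put $\widetilde L=L_n-t+\xi$. We write $\Prob_s$ and $\E_s$ when the observations have law $P_s^n$.

\begin{lemma}\label{lem:edge}
Uniformly in $x$, we have $\Prob_s(\widetilde L\le\sigma x)=\Phi(x)-\frac{\kappa}{6\sigma}\varphi''(x)+o(n^{-1/2})$.
\end{lemma}

\begin{proof}
For a fixed law this is Esseen's expansion \cite[Sec.~XVI.4]{feller}. We check that it holds along $s=s_n$. Let $\chi_s$ be the characteristic function of the centered variable $\ell$ under $P_s$. By the smoothing inequality \cite[Sec.~XVI.3]{feller}, for each $J>0$ the error is at most
\[
\frac1\pi\int_{-J}^J\Big|\chi_s(\omega)^n\,\E e^{i\omega\xi}
-e^{-\sigma^2\omega^2/2}\Big(1+\frac{\kappa\sigma^2(i\omega)^3}{6}\Big)\Big|\frac{d\omega}{|\omega|}
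+\frac{C}{J\sigma},
\]
with $C$ independent of $J$ and $n$. For $|\omega|\le\omega_0$, with $\omega_0$ small and fixed, Taylor's formula bounds the integrand by $O\big((|\omega|+n|\omega|^3+n^2|\omega|^5)e^{-cn\omega^2}\big)$ for some $c>0$, uniformly in $s$. This range contributes $O(1/n)$.

On $\omega_0\le|\omega|\le J$ the Gaussian term is exponentially small. For large $n$ we have $P_s\ge P/2$, so
\[
1-|\chi_s(\omega)|^2=\sum_{x,x'}P_s(x)P_s(x')\big[1-\cos\big(\omega(\ell(x)-\ell(x'))\big)\big]
\ge\tfrac14\big(1-|\chi_0(\omega)|^2\big).
\]
If $h=0$, then $\chi_s^n$ is therefore exponentially small on this range. If $h>0$, let $d(\omega)$ be the distance from $\omega$ to $(2\pi/h)\mathbb Z$. Then $|\chi_s(\omega)|^n\le e^{-cn\,d(\omega)^2}$ and $|\E e^{i\omega\xi}|\le d(\omega)/|\omega|$, so this range contributes $O(1/n)$. Let $n\to\infty$ and then $J\to\infty$.
\end{proof}

We use two consequences of Lemma~\ref{lem:edge}.
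\begin{itemize}
\item[(i)] If the functions $g_n$ are uniformly bounded and have uniformly bounded variation, integration by parts gives
\[
\E_sg_n(\widetilde L)=\int g_n(\sigma x)\Big(\varphi(x)-\frac\kappa{6\sigma}\varphi'''(x)\Big)dx+o(n^{-1/2}).
\]
\item[(ii)] If $h>0$, each atom of $L_n$ corresponds to an interval of length $h$ for $\widetilde L$. Its $\Prob_s$-probability is thus $O(n^{-1/2})$ uniformly, and it is $(h+o(1))/(\sqrt{2\pi}\sigma)$ for atoms at bounded distance from $t$.
\end{itemize}
For fixed real $y$, rejecting when $\widetilde L\le y$ is a Neyman--Pearson test. Denote its Type I and Type II errors by $e_1(y)$ and $e_2(y)$.

\subsection{Type I Error Analysis}
By \eqref{eq:com},
\[
e^{z^2/2}e_1(y)=\E_s[e^{s(L_n-t)};\widetilde L\le y]
=\E_s[e^{s\widetilde L};\widetilde L\le y]+O(s/\sqrt n).
\]
The second equality needs justification only if $h>0$. Inserting $\xi$ in the exponent multiplies the contribution of each fully rejected atom by $\E e^{s\xi}=1+O(s^2)$. By (ii), these contributions sum to $O(1/(s\sqrt n))$. At most one atom is partly rejected, and its contribution changes by $O(s/\sqrt n)$.

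Let $\mathcal M(u)=\bPhi(u)/\varphi(u)=\int_0^\infty e^{-ux-x^2/2}dx$ be the Mills ratio, which satisfies $\mathcal M'(u)=u\mathcal M(u)-1$. Three integrations by parts give
\[
-\sqrt{2\pi}\int_{-\infty}^0e^{ux}\varphi'''(x)\,dx=1-u^2+u^3\mathcal M(u)=1+u^2\mathcal M'(u).
\]
Apply (i) and split the integral at $0$. Since $s\to0$, we obtain
\begin{equation}\label{eq:e1}
\sqrt{2\pi}\,e^{z^2/2}e_1(y)=\mathcal M(u)+\frac\kappa{6\sigma}\big(1+u^2\mathcal M'(u)\big)+\frac{y+o(1)}\sigma .
\end{equation}
On the other hand, $|\mathcal M'(u)|\le u^{-2}$ and $|\mathcal M''(u)|\le2u^{-3}$ for all $u>0$. So \eqref{eq:zu} and $s=u/\sigma$ give
\begin{equation}\label{eq:eps}
\sqrt{2\pi}\,e^{z^2/2}\epsilon_n=\mathcal M(z)=\mathcal M(u)+\frac\kappa{6\sigma}u^2\mathcal M'(u)+O(s/\sigma).
\end{equation}
Subtracting \eqref{eq:eps} from \eqref{eq:e1} yields
\[
\sqrt{2\pi}\,\sigma e^{z^2/2}\big(e_1(y)-\epsilon_n\big)\to y-y_0,\qquad y_0=-\frac T{6V}.
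\]
By the Neyman--Pearson lemma, for each fixed $\delta>0$ and all large $n$,
\begin{equation}\label{eq:sandwich}
e_2(y_0+\delta)\le\beta_n^*(\epsilon_n)\le e_2(y_0-\delta).
\end{equation}

\subsection{Type II Error Analysis}
By \eqref{eq:com}, $e^He_2(y)=\E_s[e^{-(1-s)(L_n-t)};\widetilde L>y]$. We claim that
\begin{equation}\label{eq:e2}
\sqrt{2\pi}\,\sigma e^He_2(y)=e^{-y}\,\Omega_h\big(t+y-n\min_x\ell(x)\big)+o(1).
\end{equation}
For $h=0$ this follows from (i). For $h>0$, write $t+y=\hat x+h(q-\frac12)$ with $\hat x\in n\min_x\ell(x)+h\mathbb Z$ and $q\in[0,1)$. The test accepts the atom $\hat x$ with probability $1-q$, and it accepts all larger atoms. By (ii) and domination by a geometric series, the left side of \eqref{eq:e2} equals
\[
h\,e^{-(\hat x-t)}\Big(1-q+\sum_{j\ge1}e^{-jh}\Big)+o(1)
=e^{-y}\,\frac{h\,e^{hq}(1-q+qe^{-h})}{2\sinh(h/2)}+o(1),
\]
which proves the claim. The function $\log\Omega_h$ is bounded and uniformly continuous, and $t=H-G(\epsilon_n)$. Combining \eqref{eq:sandwich} with \eqref{eq:e2} and letting $\delta\to0$ proves \eqref{eq:exact} for $\beta_n^*$.

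Finally, $p_{\max}^n/\epsilon_n$ is exponentially small. Replacing $\epsilon_n$ by $\epsilon_n-p_{\max}^n$ thus changes $z$ by an exponentially small amount. By \eqref{eq:zu}, it changes $t$ and $H$ by $o(1)$. Hence \eqref{eq:det} gives \eqref{eq:exact} for $\beta_n$ as well.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:opt}}
On a binary alphabet $h=b$. Theorem~\ref{th:exact}, \eqref{eq:Gasym} and $H\sim nD$ give
\[
\Delta_n(\epsilon_n)=\frac12\log\frac V{2D}-\frac T{6V}-\log\Omega_b(x_n)+o(1).
\]
By \eqref{eq:zu}, increasing $z$ by $O(n^{-1/2})$ moves $x_n$ continuously through a full period of $\Omega_b$. This multiplies $\epsilon_n$ by $1+O((1+z)/\sqrt n)=1+o(1)$. Within this range, choose $\epsilon_n^{(1)}$ with $q=0$ and $\epsilon_n^{(2)}$ with $q=1/2$. The value of $\Omega_b$ at the second choice is $\cosh(b/2)$ times its value at the first.\hfill$\square$

\end{document}
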